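\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{oldthm}{Theorem}
\renewcommand{\theoldthm}{\Alph{oldthm}}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}

\title[A Sharp Threshold for Fragmentation]{A Sharp Threshold for Resource Fragmentation in a Logistic Diffusion Model with Hostile Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the resources that maximize the total equilibrium population of the logistic diffusive model with Neumann boundary conditions, when the growth rate has a prescribed mean and takes values in $[-\kappa,1]$ with $\kappa>0$. For $\kappa=0$, a single boundary patch is known to be optimal on an interval if dispersal is fast or resources are scarce, while slow dispersal forces fragmentation. We prove that on an interval a single boundary patch is optimal for every dispersal rate and every total resource if and only if $\kappa\ge1/2$. In that case it is the only optimal control up to reflection, provided the population can survive. The proof rests on a block decomposition and a maximum principle for the advantage of a block. On the cube $(0,1)^d$ we obtain a threshold $\kappa_d\le1$. As the dispersal rate vanishes, optimal resources fragment if $\kappa<\kappa_d$, and they converge along subsequences to isoperimetric sets if $\kappa>\kappa_d$. For $d\ge2$ this threshold is strictly larger than $1/2$.
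\end{abstract}
\maketitle

\section{Introduction}

\noindent\textit{1.1.\ Problem Statement}
\smallskip

Let $\Omega=(0,1)^d$. A population with dispersal rate $\mu>0$ and growth rate $m$ is at equilibrium when its density $\theta\geq0$ solves
\begin{equation}\label{main}
\mu\Delta\theta+\theta(m-\theta)=0\quad\text{in }\Omega,\qquad \partial_\nu\theta=0\quad\text{on }\partial\Omega .
\end{equation}
Even reflection turns this into a periodic problem. We use the following classical facts; see Cantrell and Cosner \cite{CC89,CC03}.

\begin{oldthm}\label{classical}
Let $m\in L^\infty(\Omega)$ and $m\le1$. Problem \eqref{main} has a positive solution if and only if $\int_\Omega(\mu|\nabla\psi|^2-m\psi^2)<0$ for some $\psi\in H^1(\Omega)$. This solution is unique, is at most $1$, and lies in $W^{2,p}(\Omega)$ for all $p<\infty$. Call it the equilibrium, and let the equilibrium be $0$ if there is no positive solution. Every bounded nonnegative weak subsolution lies below the equilibrium. In particular, the equilibrium is nondecreasing in $m$.
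\end{oldthm}

We allow the habitat to be hostile, with death rate at most $\kappa$. Thus $-\kappa\le m\le1$, and we write
\[
m=\chi-\kappa(1-\chi),\qquad 0\le\chi\le1 .
\]
We call $\chi$ the resource and denote its equilibrium by $\theta_\chi$. Prescribing the mean of $m$ amounts to fixing $V=\int_\Omega\chi\in(0,1)$. The problem is to find
\begin{equation}\label{opt}
F_\mu^*:=\max_{\chi\in\mathcal M}F_\mu(\chi),\qquad F_\mu(\chi):=\int_\Omega\theta_\chi,\qquad
\mathcal M:=\Big\{0\le\chi\le1,\ \int_\Omega\chi=V\Big\}.
\end{equation}
An optimal control exists, since $F_\mu$ is weakly-$*$ upper semicontinuous by elliptic estimates and Theorem \ref{classical}.

The case $\kappa=0$ was proposed by Lou \cite{L08}. There the answer depends on the parameters.

\begin{oldthm}\label{known}
Let $\kappa=0$.
\begin{enumerate}
\item[(i)] If $d=1$, the optimal controls are $\one_{(0,V)}$ and $\one_{(1-V,1)}$ when $\mu$ is large for the given $V$ \textnormal{(Mazari, Nadin and Privat \cite{MNP20})}, and when $V$ is small for the given $\mu$ \textnormal{(Heo and Lee \cite{HL})}.
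\item[(ii)] For every $d$ and $V$, the $BV$ norm of optimal controls diverges as $\mu\to0$ \textnormal{(Mazari and Ruiz-Balet \cite{MR21})}, at least as fast as $\mu^{-1/2}$ \textnormal{\cite{MNP22}}.
\end{enumerate}
\end{oldthm}

For $\kappa=0$ and $d=1$, Nadin \cite{Na} also constructed periodic almost optimal controls for a penalized version of \eqref{opt}.

The class with $\kappa>0$ is the standard one in the study of survival \cite{CC89}. For that criterion, Lou and Yanagida \cite{LY06} showed that a boundary patch is the best arrangement on an interval. Survival therefore favors concentration, whereas Theorem \ref{known}(ii) suggests that abundance favors fragmentation. However, in simulations of harvested populations, Roques and Chekroun \cite{RC10} found that fragmented reserves support more individuals under weak harvesting and that the effect reverses under strong harvesting. Our purpose is to prove such a reversal for \eqref{opt} and, on an interval, to locate it exactly.

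\smallskip
\noindent\textit{1.2.\ Main Results}
\smallskip

From now on $\kappa>0$. We write $|D\chi|(\Omega)\in[0,\infty]$ for the total variation of $\chi$.

\begin{theorem}[Optimal control on an interval]\label{interval}
Let $d=1$ and $V\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\kappa\ge1/2$, then for every $\mu>0$ and every $\chi\in\mathcal M$,
\[
F_\mu(\chi)\le F_\mu(\one_{(0,V)}).
\]
If the right side is positive, equality holds only for $\one_{(0,V)}$ and $\one_{(1-V,1)}$.
\item[(ii)] If $\kappa<1/2$, there is $c>0$ such that, for all small $\mu$, every optimal control satisfies $|D\chi|(\Omega)\ge c\mu^{-1/2}$.
\end{enumerate}
\end{theorem}

So once the maximal death rate is half the maximal growth rate, the conclusion of Theorem \ref{known}(i) holds whenever survival is possible. The number $1/2$ is the zero of
\begin{equation}\label{sigma}
\sigma(\kappa)=\sqrt{9\kappa+6s_*}-3\sqrt\kappa+\sqrt{3+6s_*}-3,\qquad s_*=(3+3\kappa)^{-1/2},
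\end{equation}
which is the net population gained at an isolated flat edge of a patch when $\mu=1$.

To treat all dimensions, define
\[
\kappa_d:=\inf\Big\{\kappa>0:\ \int_\Omega\theta_\chi\le\int_\Omega\chi\ \text{ for all }\mu>0\text{ and all }0\le\chi\le1\Big\},
\]
and let $I(V):=\min\{\Per(E,\Omega):E\subset\Omega,\ |E|=V\}$.

\begin{theorem}[Small dispersal on a cube]\label{cube}
Let $d\ge1$ and $V\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\kappa<\kappa_d$, then $\liminf_{\mu\to0}F^*_\mu>V$. There is $c>0$ such that, for all small $\mu$, every optimal control satisfies $|D\chi|(\Omega)\ge c\mu^{-1/2}$.
\item[(ii)] If $\kappa>\kappa_d$, there is $\gamma=\gamma(d,\kappa)\in(0,\infty)$ such that
\[
F_\mu^*=V-\gamma I(V)\sqrt\mu+o(\sqrt\mu)\qquad\text{as }\mu\to0 .
\]
Every sequence of optimal controls with $\mu\to0$ has a subsequence converging in $L^1(\Omega)$ to $\one_E$, where $|E|=V$ and $\Per(E,\Omega)=I(V)$.
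\item[(iii)] We have $1/2=\kappa_1<\kappa_2\le\kappa_3\le\dots\le1$.
\end{enumerate}
\end{theorem}

By (iii), the sign of $\sigma$ does not decide the matter when $d\ge2$: for $1/2<\kappa<\kappa_d$, flat edges lose population and optimal resources still fragment. For $d\ge2$ we do not determine the value of $\kappa_d$ or treat the case $\kappa=\kappa_d$.

The proof of Theorem \ref{interval} starts from two ideas of Heo and Lee \cite{HL}. They replace monotone pieces of the equilibrium by blocks in the phase plane, and they measure each block by its advantage $\int(\theta-m)$. They then compare blocks through a power series, which requires small $V$. We compare them through a maximum principle, which applies to blocks of every size. Section 2 sets up the blocks, Section 3 proves Theorem \ref{interval}(i), and Section 4 proves Theorem \ref{cube}, which contains Theorem \ref{interval}(ii).

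\section{Block Decomposition}

In Sections 2 and 3 we take $d=1$ and rescale so that $\mu=1$. To a positive equilibrium $\theta$ on an interval we attach the length $L$ of the interval, the population $F=\int\theta$, and the advantage
\begin{equation}\label{adv}
H:=F-\int m=\int\Big(\frac{\theta'}{\theta}\Big)^2 .
\end{equation}
The last equality follows on dividing the equation by $\theta$, as in \cite{L06}. Unless $m\equiv1$, the strong maximum principle gives $\max\theta<1$.

Put $g(t)=t^2-\frac23t^3$ and $k(t)=\kappa t^2+\frac23t^3$. For $J=[c,a]$ with $0<c<a<1$, define
\[
r(t)=r_J(t):=\min\{g(a)-g(t),\ k(t)-k(c)\}^{1/2},\qquad t\in J .
\]
The two expressions agree at the level $s\in(c,a)$ given by $(1+\kappa)s^2=g(a)+k(c)$. We write $\rho=r(s)$.

The strictly decreasing solution of $\theta'=-r(\theta)$ runs from $a$ to $c$ on a finite interval. It is the equilibrium for the step with $m=1$ where $\theta>s$ and $m=-\kappa$ where $\theta<s$. We call it the \emph{block} $J$. Its length, population and advantage are
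\[
L(J)=\int_c^a\frac{dt}{r},\qquad F(J)=\int_c^a\frac{t\,dt}{r},\qquad H(J)=\int_c^a\frac{r\,dt}{t^2},
\]
and its favorable patch has length $b(J)=\int_s^a dt/r$.

We use the coordinates $\alpha=g(a)$ and $\beta=-k(c)$, which increase when $J$ is enlarged. The substitution $r(t)=\rho z$, $0<z<1$, gives
\begin{equation}\label{subst}
\begin{aligned}
g(t)&=g(s)+\rho^2(1-z^2),&\quad \frac{|dt|}{r}&=\frac{\rho\,dz}{t(1-t)}&\quad&\text{on }(s,a),\\
k(t)&=k(s)-\rho^2(1-z^2),& \frac{|dt|}{r}&=\frac{\rho\,dz}{t(\kappa+t)}&&\text{on }(c,s).
\end{aligned}
\end{equation}
Hence $L,F,H$ are smooth in $(\alpha,\beta)$, and they tend to $0$ when $J$ shrinks to a point of $(0,1)$.

\begin{lemma}\label{coord}
At every block $J=[c,a]$ we have $L_\alpha>0$, $L_\beta>0$ and
\begin{equation}\label{cone}
F_\beta/L_\beta<c<a<F_\alpha/L_\alpha .
\end{equation}
There is a unique affine function $N_J$ such that $dH=N_J(0)\,dL+N_J'\,dF$ at $J$. It satisfies $N_J>0$ on $J$ and $N_J'\le1$.
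\end{lemma}

\begin{proof}
Let $j$ be smooth on $(0,1)$. Since $r$ is continuous at $s$, first derivatives of $\int_c^aj/r$ can be computed with $s$ frozen. Integration by parts gives $\int_s^aj/r=2\rho\,j(s)/g'(s)+2\int_s^a(j/g')'r$, and there is a similar formula on $(c,s)$. Therefore
\begin{equation}\label{deriv}
\begin{aligned}
\partial_\alpha\int_c^a\frac{j\,dt}r&=\frac{j(s)}{\rho g'(s)}+\int_s^a\Big(\frac j{g'}\Big)'\frac{dt}r,&\qquad H_\alpha&=\int_s^a\frac{dt}{2t^2r},\\
\partial_\beta\int_c^a\frac{j\,dt}r&=\frac{j(s)}{\rho k'(s)}-\int_c^s\Big(\frac j{k'}\Big)'\frac{dt}r,& H_\beta&=\int_c^s\frac{dt}{2t^2r}.
\end{aligned}
\end{equation}
As $1/k'$ decreases, $L_\beta>0$. With $s$ frozen,
\[
\int_s^a\frac{dt}{\sqrt{g(a)-g(t)}}=\int_{s/a}^1\Big(1-u^2-\tfrac23a(1-u^3)\Big)^{-1/2}du
\]
has a positive derivative in $a$, so $L_\alpha>0$. Taking $j=t-a$ and $j=t-c$ in \eqref{deriv} and integrating by parts, we get
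\[
F_\alpha-aL_\alpha=\int_s^a\frac{a-t}{2r^3}\,dt>0,\qquad F_\beta-cL_\beta=-\int_c^s\frac{t-c}{2r^3}\,dt<0 .
\]
This proves \eqref{cone} and shows that $(L,F)$ are local coordinates.

The function $N_J$ is determined by its values $H_\alpha/L_\alpha$ at $F_\alpha/L_\alpha$ and $H_\beta/L_\beta$ at $F_\beta/L_\beta$. Both values are positive, so $N_J>0$ on $J$. Finally, keep $L$ fixed and increase $F$. By Theorem \ref{classical} the favorable patch must grow, so $\int m=F-H$ increases. Hence $1-N_J'\ge0$.
\end{proof}

For an affine function $N$ we introduce the functional
\[
\Psi_N(J):=H(J)-N(0)L(J)-N'F(J)=\int_c^a\Big(\frac{r}{t^2}-\frac{N(t)}r\Big)dt ,
\]
and we set $\Psi_N=0$ on one-point intervals. By construction, $J$ is a critical point of $\Psi_{N_J}$. At fixed $\alpha$, the expression for $\partial_\alpha\Psi_N$ given by \eqref{deriv} depends on $\beta$ only through $s$, with $\rho^2=\alpha-g(s)$. Differentiating it yields
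\begin{equation}\label{mixed}
\partial_\alpha\partial_\beta\Psi_N=\frac1{4(1+\kappa)s}\Big(\frac1{s^2\rho}+\frac{N(s)}{\rho^3}\Big).
\end{equation}

The next lemma compares an arbitrary equilibrium with the block that has the same range. The first step of its proof is a version of the phase plane modification in \cite{HL}. The resource need not be bang-bang or of bounded variation.

\begin{lemma}\label{decomp}
Let $\theta$ be a nonconstant positive equilibrium with range $J=[c,a]$ and data $(L,F,H)$. Put $(\hat L,\hat F,\hat H)=(L-L(J),F-F(J),H-H(J))$.
\begin{enumerate}
\item[(i)] We have $\hat L\ge0$ and $c\hat L\le\hat F\le a\hat L$. If $\hat L=0$, then $\theta$ is the block $J$ or its reflection.
\item[(ii)] Let $N$ be affine and positive on $J$, and suppose that $\Psi_N\le0$ on all blocks contained in $J$. Then $\hat H\le N(0)\hat L+N'\hat F$.
\end{enumerate}
\end{lemma}

\begin{proof}
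Let $I_1,I_2,\dots$ be the components of $\{\theta'\ne0\}$, and let $J_i=\theta(\overline{I_i})$. On $I_i$, regard $y=(\theta')^2$ as a function of $t=\theta$. It vanishes at both ends of $J_i$, and $y'=2t(t-m)$ lies between $-g'$ and $k'$. Hence
\begin{equation}\label{speed}
|\theta'|\le r_{J_i}(\theta)\le r_J(\theta)\qquad\text{on }I_i .
\end{equation}

(i) By \eqref{speed} and the area formula, for $j\ge0$ and $x_1<x_2$,
\[
\int_{x_1}^{x_2}j(\theta)\,dx\ge\Big|\int_{\theta(x_1)}^{\theta(x_2)}\frac{j\,dt}{r_J}\Big| .
\]
Apply this between a maximum point and a minimum point, with $j=1$, $t-c$ and $a-t$, to get the inequalities. The case $j=1$ also shows that $x\mapsto\int_{\theta(x)}^adt/r_J$ is a $1$-Lipschitz map of $[0,L]$ onto $[0,L(J)]$. If $\hat L=0$, this map is $x$ or $L-x$.

(ii) We must show that $\int((\theta'/\theta)^2-N(\theta))\,dx\le\Psi_N(J)$. For $t\in J$, the function $v\mapsto v/t^2-N(t)/v$ increases on $(0,\infty)$. By \eqref{speed}, the contribution of $I_i$ to the integral is at most $\Psi_N(J_i)\le0$. The integrand is negative on $\{\theta'=0\}$. So the integral is bounded above by every finite partial sum of $\sum_i\Psi_N(J_i)$.

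Suppose that two blocks $J',J''\subset J$ intersect. Then $r_{J'\cap J''}=\min\{r_{J'},r_{J''}\}$ on the intersection, and $r_{J'\cup J''}$ dominates both $r_{J'}$ and $r_{J''}$. Consequently
\[
\Psi_N(J')+\Psi_N(J'')\le\Psi_N(J'\cup J'')+\Psi_N(J'\cap J'')\le\Psi_N(J'\cup J'').
\]
Merge $J_1,\dots,J_n$ in this way until the remaining blocks are disjoint, and compare each of them with $r_J$. This gives
\[
\sum_{i\le n}\Psi_N(J_i)\le\int_{J_1\cup\dots\cup J_n}\Big(\frac{r_J}{t^2}-\frac N{r_J}\Big)dt .
\]
By Sard's lemma the $J_i$ cover almost all of $J$, so the right side tends to $\Psi_N(J)$.
\end{proof}

\section{Optimal Control on an Interval}

We first study $\Psi_N$ when only one end of the block moves. The next two lemmas together form the maximum principle mentioned in the introduction.

\begin{lemma}\label{top}
Let $N$ be affine with $N(0)\ge0\ge N(1)$. A block at which $\partial_\alpha\Psi_N=0$ is a strict local minimum of $\Psi_N$ in the variable $\alpha$.
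\end{lemma}

\begin{proof}
Since $2N/g'=N(0)/t+N(1)/(1-t)$, formula \eqref{deriv} gives
\begin{equation}\label{topeq}
2s\rho\,\partial_\alpha\Psi_N=(1+N(0))P_0-N(1)P_1-N(0),
\end{equation}
where
\[
P_0=s\rho\int_s^a\frac{dt}{t^2r},\qquad P_1=\frac s{1-s}+s\rho\int_s^a\frac{dt}{(1-t)^2r}.
\]
Fix $c$ and increase $a$. Then $s$ and $\rho^2=k(s)-k(c)$ increase strictly, and so does
\[
q:=\frac{\rho^2}\alpha=1-\frac{1-2s/3}{1+\kappa-k(c)/s^2}.
\]
For each fixed $z$, the level $t\in(s,a)$ in \eqref{subst} increases, as does $\rho^2/g(t)=q/(1-qz^2)$.

On $(s,a)$ we have $(r/t)'=(t/3-\alpha/t^2)/r$. Integrating this identity and using \eqref{subst}, we find
\[
P_0=q\Big(1+\frac s3\int_0^1\frac{dz}{1-t}\Big),\qquad
P_1=\frac s{1-s}+s\int_0^1\frac{\rho^2}{g(t)}\,\frac{t(1-2t/3)}{(1-t)^3}\,dz .
\]
Both are strictly increasing in $a$. Hence so is \eqref{topeq}, which therefore changes sign from negative to positive at any zero.
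\end{proof}

\begin{lemma}\label{bottom}
Let $N$ be affine with $N(0)\le\kappa$, $N(1)\ge0$ and $N'\le1$. A block at which $N(s)>0$ and $\partial_\beta\Psi_N=0$ is a strict local minimum of $\Psi_N$ in the variable $\beta$.
\end{lemma}

\begin{proof}
Put $A=\kappa-N(0)$ and $B=1-N'$. Then $A,B\ge0$, $A+B\le1+\kappa$, and
\[
\frac1{t^2}+\Big(\frac{N}{t(\kappa+t)}\Big)'=\frac{A(\kappa+2t)+Bt^2}{t^2(\kappa+t)^2}.
\]
By \eqref{deriv} and \eqref{subst},
\[
\partial_\beta\Psi_N=\frac{N(s)}{2\rho s(\kappa+s)}\,(W-1),\qquad W=\int_0^1(w_A+w_B)\,dz,
\]
where $t\in(c,s)$ and
\[
w_A=\frac{\rho^2s(\kappa+s)}{N(s)}\,\frac{A(\kappa+2t)}{t^3(\kappa+t)^3},\qquad
w_B=\frac{\rho^2s(\kappa+s)}{N(s)}\,\frac{B}{t(\kappa+t)^3}.
\]
Let a dot denote $-s\,d/ds$ at fixed $a$ and $z$. This is a positive multiple of $\partial_\beta$. It suffices to show that $W=1$ implies $\dot W>0$.

We have $\rho^2=\alpha-g(s)\le\frac13(1-s)^2(1+2s)$. Also $N'/N(s)\ge-1/(1-s)$, because $N(1)\ge0$. Hence
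\[
\Big(\log\frac{\rho^2}{N(s)}\Big)^{\textstyle\cdot}=\frac{sg'(s)}{\rho^2}+\frac{sN'}{N(s)}\ge e(s):=\frac{s(4s-1)}{(1-s)(1+2s)} .
\]
Next, $(\log s(\kappa+s))^{\textstyle\cdot}=-1-s/(\kappa+s)$. With $\zeta=s/t\ge1$, differentiating \eqref{subst} gives
\[
-\frac{\dot t}t\ge\frac{sk'(s)}{tk'(t)}=\zeta^2\,\frac{\kappa+s}{\kappa+t}\ge1 .
\]
Finally,
\[
-t\frac d{dt}\log\frac{\kappa+2t}{t^3(\kappa+t)^3}\ge3,\qquad -t\frac d{dt}\log\frac1{t(\kappa+t)^3}=1+\frac{3t}{\kappa+t}.
\]
Combining these estimates, we obtain
\begin{equation}\label{wdot}
\dot w_A\ge\big(e(s)+1\big)w_A,\qquad \dot w_B\ge\Big(e(s)+\frac{2s}{\kappa+s}+\zeta^2-1\Big)w_B .
\end{equation}

For $s\ge1/4$ we have $e(s)\ge0$. For $s<1/4$ we have $e(s)\ge-s(1-4s)$, which is greater than $-s$ and at least $-1/16$. Thus both coefficients in \eqref{wdot} are positive if $s\ge1/4$ or $\kappa+s\le2$, and in these cases we are done.

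It remains to consider $s<1/4$ and $\kappa>7/4$. Let $W_1=\int_{\{\zeta^2<2\}}w_B\,dz$. Since $W=1$, \eqref{wdot} gives $\dot W\ge\frac{15}{16}-W_1$.

If $A\ge\kappa/2$, then $A(\kappa+2t)/t^2\ge8\kappa^2\ge1+\kappa\ge B$. So $w_A\ge w_B$ and $W_1\le1/2$.

If $A<\kappa/2$, then $N(s)\ge(1-s)N(0)\ge3\kappa/8$. Using $\rho^2\le1/3$ and $(\kappa+s)/(\kappa+t)\le\zeta$, we get on $\{\zeta^2<2\}$
\[
w_B\le\frac{\rho^2B}{N(s)}\,\frac{\zeta^2}{\kappa^2}\le\frac{16(1+\kappa)}{9\kappa^3}<0.92<\frac{15}{16}.
\]
In both cases $\dot W>0$.
\end{proof}

The first consequence is that no block gains population unless an isolated edge does.

\begin{lemma}\label{edge}
Every block satisfies $F(J)-b(J)\le\max\{0,\sigma(\kappa)\}$, and $F(J)-b(J)\to\sigma(\kappa)$ as $J\to[0,1]$. The function $\sigma$ is strictly decreasing, and $\sigma(1/2)=0$.
\end{lemma}

\begin{proof}
We have $F-b=\int_c^st\,dt/r-\int_s^a(1-t)\,dt/r$. In the variable $z$ the integrands are $\rho/(\kappa+t)$ and $\rho/t$, which stay bounded as $J\to[0,1]$. Since $s\to s_*$, the limit is
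\[
\int_0^{s_*}\frac{dt}{\sqrt{\kappa+2t/3}}-\int_{s_*}^1\frac{\sqrt3\,dt}{\sqrt{1+2t}}=\sigma(\kappa).
\]
The left side is strictly decreasing in $\kappa$. For $\kappa=1/2$ we have $6s_*=2\sqrt2$, and \eqref{sigma} reads
\[
\sigma(1/2)=\Big(2+\frac1{\sqrt2}\Big)-\frac3{\sqrt2}+(1+\sqrt2)-3=0 .
\]

Let $N_*(t)=\kappa(1-t)$. Since $\int m=(1+\kappa)b-\kappa L$, identity \eqref{adv} gives
\begin{equation}\label{Nstar}
\Psi_{N_*}=(1+\kappa)(F-b).
\end{equation}
Lemmas \ref{top} and \ref{bottom} apply to $N_*$ at every block. So, in each variable separately, $\Psi_{N_*}$ attains its maximum over a segment at an endpoint. For $0<c'<c<a<a'<1$ it follows that
\[
\Psi_{N_*}([c,a])\le\max\{0,\Psi_{N_*}([c,a'])\}\le\max\{0,\Psi_{N_*}([c',a'])\}.
\]
Now let $[c',a']\to[0,1]$.
\end{proof}

\begin{lemma}\label{key}
Let $\kappa\ge1/2$. If $J\subset J_1$ are blocks, then $\Psi_{N_{J_1}}(J)<0$.
\end{lemma}

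\begin{proof}
Write $J_1=[c_1,a_1]$ and $N=N_{J_1}$. Suppose that the claim fails. Then the maximum of $\Psi_N$ over all closed subintervals of $J_1$ is nonnegative and is attained at a block $J=[c,a]$.

Since $J$ can be shrunk, $\partial_\alpha\Psi_N(J)\ge0$, with equality if $a<a_1$. If $a=a_1$, then \eqref{mixed} and the positivity of $N$ on $J_1$ give $\partial_\alpha\Psi_N(J)\le\partial_\alpha\Psi_N(J_1)=0$. Hence $\partial_\alpha\Psi_N(J)=0$ in both cases. In the same way, $\partial_\beta\Psi_N(J)=0$.

Shrinking $J$ does not increase $\Psi_N$, so $J$ is not a strict local minimum in either variable. If $N(1)\le0$, then $N(0)>0$ because $N>0$ on $J_1$, and Lemma \ref{top} is contradicted. Thus $N(1)>0$. Since $N'\le1$, Lemma \ref{bottom} now forces $N(0)>\kappa$. Therefore $N>N_*$ on $[0,1]$. By \eqref{Nstar} and Lemma \ref{edge},
\[
\Psi_N(J)<\Psi_{N_*}(J)\le0,
\]
which is a contradiction.
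\end{proof}

We can now absorb the remainder $(\hat L,\hat F)$ of Lemma \ref{decomp} into one growing block.

\begin{proof}[Proof of Theorem \ref{interval}(i)]
Let $\chi$ be a resource with positive equilibrium $\theta$, and suppose that $\chi$ is not one of the two boundary patches. We show that the boundary patch with the same total resource has a strictly larger population.

If $\theta$ is constant, then $F=\int m>0$. The boundary patch then has a nonconstant positive equilibrium, and the claim follows from \eqref{adv}.

Otherwise, let $J_0$ be the range of $\theta$, and use the notation of Lemma \ref{decomp}. Then $\hat L>0$ and $\hat F/\hat L\in J_0$. Starting from $J_0$, define blocks $J_\tau$ by the differential equation
\begin{equation}\label{flow}
\frac d{d\tau}\big(L(J_\tau),F(J_\tau)\big)=(\hat L,\hat F).
\end{equation}
By \eqref{cone}, both $\alpha$ and $\beta$ increase as long as $\hat F/\hat L\in J_\tau$. Hence the blocks grow. Since $r\le1-t$ and $r\le\sqrt{1+\kappa}\,t$, the length would diverge if an endpoint approached $1$ or $0$. Thus $J_\tau$ exists for all $\tau\ge0$.

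Fix $\tau$ and let $N=N_{J_\tau}$. The quotient $\Psi_N/L$ extends continuously to one-point intervals $\{t\}$ with the value $-N(t)$. By Lemmas \ref{coord} and \ref{key}, it is negative on the compact set of closed subintervals of $J_0$. So $N-\delta$ satisfies the hypotheses of Lemma \ref{decomp}(ii) for some $\delta>0$. We conclude that
\[
\hat H\le N(0)\hat L+N'\hat F-\delta\hat L<\frac d{d\tau}H(J_\tau).
\]
Integrating over $0\le\tau\le1$ gives $H(J_1)>H$, while $L(J_1)=L$ and $F(J_1)=F$.

By \eqref{adv}, the block $J_1$ supports the same population as $\chi$ on the same interval with strictly less resource. Lengthen its patch until it carries the same resource as $\chi$. By Theorem \ref{classical} the equilibrium does not decrease, and it must change because $m$ changes. So the population increases strictly.
\end{proof}

For nonconstant $m\ge0$, the total population is never monotone in $\mu$ \cite{L06}. The optimal population in a sufficiently hostile habitat behaves differently.

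\begin{corollary}
If $d=1$ and $\kappa\ge1/2$, then $F_\mu^*$ is strictly decreasing in $\mu$ as long as it is positive.
\end{corollary}

\begin{proof}
Start \eqref{flow} from the optimal block $J_0$, with $(\hat L,\hat F)=(L(J_0),F(J_0))$. Then $F/L$ stays constant, and $d(H/L)/dL=-\Psi_{N_{J_\tau}}(J_\tau)/L^2>0$ by Lemma \ref{key}. So every longer interval supports the same mean population with a smaller mean resource. Restore the resource as above, and recall that $L=\mu^{-1/2}$.
\end{proof}

\section{Optimal Control for Small Dispersal}

In this section $d\ge1$ and $\eps=\sqrt\mu$. Constants $C$ depend only on $d$ and $\kappa$ unless indicated otherwise. For a resource $\chi$ on a cube $K$, with Neumann equilibrium $\theta$, we define the deficit
\[
\mathcal D_K(\chi)=\int_K(\chi-\theta).
\]
We always extend $(\chi,\theta)$ to $\mathbb R^d$ by even reflection, and we call the result an \emph{extended equilibrium}. It satisfies
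\begin{equation}\label{stable}
\int(m-\theta)\psi^2\le\eps^2\int|\nabla\psi|^2
\end{equation}
on $K$ for all $\psi\in H^1(K)$. Indeed, if $\theta>0$ then $\theta$ is a principal eigenfunction of $-\eps^2\Delta+\theta-m$ with eigenvalue $0$, and if $\theta=0$ this is Theorem \ref{classical}. Summing over reflected cubes gives \eqref{stable} on $\mathbb R^d$.

The first lemma says that the equilibrium depends almost locally on the resource, even where the population is close to extinction.

\begin{lemma}\label{local}
Let $(\chi,\theta)$ and $(\tilde\chi,\tilde\theta)$ be extended equilibria with the same $\eps$. For every compactly supported Lipschitz function $\zeta\ge0$,
\begin{equation}\label{cacc}
\int\zeta^6|\theta-\tilde\theta|^3\le C\int\big(\eps^6|\nabla\zeta|^6+\zeta^6|m-\tilde m|^2\big).
\end{equation}
Let $U$ be a cube of side $\ell$, possibly with a concentric cube removed. If $\chi=\tilde\chi$ on $U$ and $0<R\eps\le\ell$, then
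\begin{equation}\label{layer}
\int_U|\theta-\tilde\theta|\le C\eps\ell^{d-1}\Big(\frac1R+R\delta^{1/3}\Big),\qquad
\delta:=\frac1{R\eps\ell^{d-1}}\int_{\{\dist(\cdot,U)<R\eps\}}|\chi-\tilde\chi| .
\end{equation}
\end{lemma}

\begin{proof}
The difference $v=\theta-\tilde\theta$ solves
\[
-\eps^2\Delta v+(\tilde\theta-\tilde m)v+\theta v=(m-\tilde m)\theta .
\]
Test this with $\zeta^6v_+$, and apply \eqref{stable} for $\tilde\theta$ with $\psi=\zeta^3v_+$. We get
\[
\int\zeta^6\theta v_+^2\le9\eps^2\int\zeta^4|\nabla\zeta|^2v_+^2+\int\zeta^6|m-\tilde m|\theta v_+ .
\]
Since $v_+\le\theta\le1$, Young's inequality gives \eqref{cacc} for $v_+$. Exchanging the two equilibria gives it for $v_-$.

For \eqref{layer}, let $h=\dist(\cdot,\partial U)/(R\eps)$. Take $\zeta=(1+h)^{2/3}$ in $U$ and $\zeta=(1-h)_+$ outside $U$. The right side of \eqref{cacc} is then at most $CR\eps\ell^{d-1}(R^{-6}+\delta)$, and $\int_U\zeta^{-3}\le CR\eps\ell^{d-1}$. Now use H\"older's inequality $\int_U|v|\le(\int\zeta^6|v|^3)^{1/3}(\int_U\zeta^{-3})^{2/3}$.
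\end{proof}

\begin{lemma}\label{BV}
\textnormal{(i)} Every resource on $\Omega$ satisfies $\int_\Omega(\theta_\chi-\chi)_+\le C\eps|D\chi|(\Omega)$.

\textnormal{(ii)} Let $(\one_G,\theta_\eps)$ be extended equilibria, where $G$ is a fixed set of locally finite perimeter. For every compact set $S$,
\[
\limsup_{\eps\to0}\frac1\eps\int_S(\one_G-\theta_\eps)_+\le C\Per(G,S).
\]
\end{lemma}

\begin{proof}
Let $\chi_\eps$ be the mollification of $\chi$ at scale $\eps$. The integrals of $|\chi-\chi_\eps|$, $\eps^2|\nabla\chi_\eps|^2$ and $\eps^2|\Delta\chi_\eps|$ over a set are at most $C\eps$ times the variation of $\chi$ in the $\eps$-neighborhood of that set.

(i) Over one period, Kato's inequality gives $\int_{\{\theta>\chi_\eps\}}\Delta(\theta-\chi_\eps)\le0$. Hence
\[
\int_{\Omega\cap\{\theta>\chi_\eps\}}\theta\big(\theta-\chi_\eps+\kappa(1-\chi_\eps)\big)\le C\eps|D\chi|(\Omega).
\]
Since $\theta(1-\chi_\eps)\ge\theta-\chi_\eps$, the integrand is at least $\kappa(\theta-\chi_\eps)$.

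(ii) Let $U\supset S$ be bounded and open, and let $\varphi\in C_c^1(U;[0,1])$ equal $1$ on $S$. Then \eqref{stable} with $\psi=\varphi\chi_\eps$ gives $\int_G\varphi^2(1-\theta_\eps)\le C\eps\Per(G,U)+O(\eps^2)$. Let $\eps\to0$, and then shrink $U$ to $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cube}(i)]
Since $\kappa<\kappa_d$, some resource has deficit $-\delta<0$ at some dispersal rate. Rescale its extension to the dispersal rate $\eps^2$. Fix a cube $K\subset\Omega$ with $|K|<\min\{V,1-V\}$. Use the rescaled resource in $K$, and use $\one_{\{x_1<t\}}$ in $\Omega\setminus K$, with $t$ chosen so that the total resource is $V$.

Apply \eqref{cacc} with fixed cutoffs. In the three resulting regions, the equilibrium differs by $o(1)$ in $L^1$ from the rescaled equilibrium, from $1$, and from $0$, respectively. Therefore $\liminf F_\mu^*\ge V+\delta|K|$. Lemma \ref{BV}(i) now gives the lower bound on the variation.
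\end{proof}

Now assume $\kappa>\kappa_d$, and fix $\kappa'\in(\kappa_d,\kappa)$. Let $m'$ and $\theta'\ge\theta$ correspond to the same resource $\chi$ and to $\kappa'$. Equilibria are nonincreasing in $\kappa$, so the definition of $\kappa_d$ gives $\int\theta'\le\int\chi$. Integrating the two equations, we find
\[
(\kappa-\kappa')\int_\Omega(1-\chi)\theta=\int_\Omega(\theta'-\theta)(\theta'+\theta-m')\le(2+\kappa)\mathcal D_\Omega(\chi).
\]
Moreover $\int\chi(1-\theta)=\mathcal D_\Omega(\chi)+\int(1-\chi)\theta$. The sum $\chi(1-\theta)+(1-\chi)\theta$ dominates both $|\chi-\theta|$ and $\theta(1-\theta)$. Also $\eps^2\int|\nabla\theta|^2=\int\theta^2(m-\theta)\le\int|\chi-\theta|$. Altogether,
\begin{equation}\label{coercive}
\int_\Omega\big(\eps^2|\nabla\theta|^2+\theta(1-\theta)+|\chi-\theta|\big)\le C\mathcal D_\Omega(\chi).
\end{equation}

Consider a sequence with $\eps_n\to0$ for which $\mathcal D_\Omega(\chi_n)/\eps_n$ has a finite limit. By \eqref{coercive} and the Modica--Mortola compactness argument \cite{Mo87}, along a subsequence
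\begin{equation}\label{compact}
\chi_n\to\one_E\ \text{ in }L^1,\qquad \Per(E,\Omega)\le C\lim\mathcal D_\Omega(\chi_n)/\eps_n .
\end{equation}
We may also assume that the periodic signed measures $\nu_n=\eps_n^{-1}(\chi_n-\theta_n)\,dx$ and their total variations converge weakly. Let $\nu$ be the limit of $\nu_n$. For an open cube $K$, let $K_\tau$ be the concentric cube dilated by the factor $\tau$.

\begin{lemma}\label{cut}
Let $K\subset\mathbb R^d$ be an open cube and let $\eta>0$. There are $\tau<1$ and a subsequence such that the resources $\hat\chi_n$, equal to $\chi_n$ in $K_\tau$ and to $\one_E$ in $K\setminus K_\tau$, satisfy
\[
\limsup\mathcal D_K(\hat\chi_n)/\eps_n\le\nu(K)+\eta .
\]
In particular, $\nu\ge0$.
\end{lemma}

\begin{proof}
By Fubini's theorem and \eqref{compact}, there is a subsequence such that for almost every $\tau\in(0,1)$ and every $R\in\mathbb N$,
\[
\frac1{\eps_n}\int_{\{\dist(\cdot,\partial K_\tau)<R\eps_n\}}|\chi_n-\one_E|\to0,\qquad \nu_n(K_\tau)\to\nu(K_\tau).
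\]
Let $\hat\theta_n$ and $\tilde\theta_n$ be the equilibria on $K$ for $\hat\chi_n$ and $\one_E$. Apply \eqref{layer} to $\hat\theta_n,\theta_n$ on $K_\tau$, and to $\hat\theta_n,\tilde\theta_n$ on $K\setminus K_\tau$. Letting $n\to\infty$ and then $R\to\infty$, we obtain
\[
\frac{\mathcal D_K(\hat\chi_n)}{\eps_n}=\nu(K_\tau)+\frac1{\eps_n}\int_{K\setminus K_\tau}(\one_E-\tilde\theta_n)+o(1).
\]
The even reflection of $E\cap K$ has no perimeter on $\partial K$. By Lemma \ref{BV}(ii), the upper limit of the second term is at most $C\Per(E,K\setminus K_\tau)$. This proves the claim for a suitable $\tau$ close to $1$.

Since $\kappa>\kappa_d$, deficits on cubes are nonnegative. So $\nu(K)\ge0$ for every open cube, and $\nu\ge0$ by differentiation of measures.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cube}(ii)]
Let $Q=(-\frac12,\frac12)^d$ and $\chi^0=\one_{\{x_d<0\}}$. Define
\[
\gamma:=\inf\big\{\liminf\mathcal D_Q(\chi_n)/\eps_n:\ \eps_n\to0,\ \chi_n\to\chi^0\text{ in }L^1(Q)\big\}.
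\]
Then $\gamma>0$ by \eqref{compact}, and $\gamma<\infty$ by Lemma \ref{BV}(ii). We use standard facts on sets of finite perimeter \cite{Ma12}.

\emph{Lower bound.} We claim that, in the situation of \eqref{compact},
\begin{equation}\label{liminf}
\lim\mathcal D_\Omega(\chi_n)/\eps_n\ge\nu(\Omega)\ge\gamma\Per(E,\Omega).
\end{equation}
The first inequality holds because $\nu\ge0$ is symmetric and has mass $2^d\lim\mathcal D_\Omega(\chi_n)/\eps_n$ per period.

For the second we use the blow-up method of Fonseca and M\"uller \cite{FM92}. Let $f$ be the density of $\nu$ with respect to $\Per(E,\cdot)$. For $x$ in the reduced boundary, let $K^h$ be a cube of side $h$ centered at $x$, with an axis along the normal. For almost every such $x$ we have $\nu(K^h)/h^{d-1}\to f(x)$, and the rescaled sets converge to a half cube.

Apply Lemma \ref{cut} to $K^h$ with $\eta=h^d$, choose $n=n(h)$ large, and rescale $K^h$ to $Q$. This produces a sequence that is admissible in the definition of $\gamma$ and has upper limit at most $f(x)$. Hence $f\ge\gamma$. Since $\nu\ge0$, \eqref{liminf} follows.

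\emph{Upper bound.} Fix $\eta>0$. Apply Lemma \ref{cut} and \eqref{liminf} to an almost optimal sequence for $\gamma$. We obtain $\tau<1$ and, for arbitrarily small $\eps_1$, a resource $\chi^1$ on $Q$ such that
\[
\chi^1=\chi^0\ \text{ outside }Q_\tau,\qquad \mathcal D_Q(\chi^1)\le(\gamma+\eta)\eps_1\ \text{ at the dispersal rate }\eps_1^2 .
\]
Choose a polyhedral set $G\subset\Omega$ with $|G|=V$ and $\Per(G,\Omega)\le I(V)+\eta$.

Given small $\eps$, put $\ell=\eps/\eps_1$ and $R=(1-\tau)/(2\eps_1)$. Along each face of $\partial G\cap\Omega$, place a grid of cubes of side $\ell$ bisected by the face. Keep the cubes whose $\ell$-neighborhood lies in $\Omega$ and meets no other face. Let $\chi$ be a correctly oriented copy of $\chi^1$ in each of these cubes, and let $\chi=\one_G$ elsewhere.

The total resource is $V+O(\eps)$. If $d\ge2$, correct it by switching the value of $\chi$ in a cube $B$ of volume $O(\eps)$ at a fixed distance from $\partial G$. If $d=1$, take $G=(0,V)$ and translate the interface by $O(\eps)$ instead.

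In the $R\eps$-neighborhood of each grid cube, $\chi$ agrees with the reflected extension of the copy of $\chi^1$. By \eqref{layer} with $\delta=0$, the grid cubes contribute at most $\eps(\gamma+\eta+C/R)\Per(G,\Omega)$ to $\mathcal D_\Omega(\chi)$.

For the rest of $\Omega$, let $\psi=\min\{1,\dist(\cdot,\{\chi\ne1\})/(R\eps)\}$. Outside the grid cubes we have $\chi=0$ or $\psi=1$, except on a set of volume $o(\eps)$. Indeed, the exceptional points lie within $O(\eps)$ of $\partial B$ or of the $(d-2)$-dimensional edges of $G$. The gradient of $\psi$ is supported in a set of volume at most $C_G\ell$. By \eqref{stable}, the remaining contribution is at most
\[
\int_\Omega(1-\theta)\psi^2+o(\eps)\le C_G\ell R^{-2}+o(\eps)\le C_{G,\tau}\,\eps_1\eps+o(\eps).
\]
Letting $\eps$, $\eps_1$ and $\eta$ tend to $0$ in this order, we get $\limsup(V-F_\mu^*)/\eps\le\gamma I(V)$.

Thus \eqref{compact} applies to optimal controls, and the limit satisfies $|E|=V$. By \eqref{liminf},
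\[
\gamma I(V)\le\gamma\Per(E,\Omega)\le\lim(V-F^*_{\mu_n})/\eps_n\le\gamma I(V),
\]
which proves both assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cube}(iii)]
Theorem \ref{interval}(i) and Lemma \ref{edge} give $\kappa_1=1/2$. Resources that are independent of one variable show that $\kappa_d\le\kappa_{d+1}$. Integrating \eqref{main} yields
\[
\kappa\,\mathcal D_\Omega(\chi)=\int_\Omega\big(\chi(1-\theta)(\kappa-\theta)+(1-\chi)\theta^2\big),
\]
so $\kappa_d\le1$.

The proof of \eqref{cacc} allows different values of $\kappa$ for the two equilibria, so the deficit is continuous in $\kappa$. It therefore remains to find a planar resource with negative deficit at $\kappa=1/2$. We take $\mu=1$ and show that a large hostile disk in a favorable square has this property.

\emph{The flat edge.} Let $\Theta$ solve $\Theta'=-r_{[0,1]}(\Theta)$ on $\mathbb R$ with $\Theta(0)=s_*=\sqrt2/3$. It solves the equation with $\chi=\one_{\{x<0\}}$, and $\int(\Theta-\chi)=\sigma(1/2)=0$.

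Let $\mathcal L=-d^2/dx^2+2\Theta-m$. Its potential converges exponentially to $1$ at $-\infty$ and to $1/2$ at $+\infty$, and $\mathcal L\Theta=\Theta^2>0$. So $\mathcal L$ is positive and invertible. Let $\theta_1,q,p$ be the bounded solutions of
\[
\mathcal L\theta_1=-\Theta',\qquad \mathcal Lq=e^{-|x|/2},\qquad \mathcal Lp=1 .
\]
The functions $\theta_1,\theta_1',q,q',x\Theta'$ are $O(e^{-|x|/2})$, and $p$ converges exponentially at $\pm\infty$.

\emph{A subsolution.} On the square $K=(-2R,2R)^2$, let $\chi(y)=\one_{\{|y|>R\}}$ and $x=R-|y|$. Set
\[
u=\Theta+\phi,\qquad \phi=R^{-1}\theta_1-MR^{-2}q-R^{-3}p .
\]
For $|x|\le R/2$ we compute
\[
\Delta u+u(m-u)=\frac{Me^{-|x|/2}}{R^2}+\frac1{R^3}-\frac{x\Theta'}{R(R-x)}-\frac{\phi'}{R-x}-\phi^2\ge\frac1{2R^3},
\]
provided that first $M$ and then $R$ are large. Use a cutoff on $R/2-1\le|x|\le R/2$ to replace $u$ by its limits at $\pm\infty$ for $|x|\ge R/2$. The error is exponentially small, so $u_+$ is a subsolution on $K$. By Theorem \ref{classical} and integration in polar coordinates,
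\[
-\mathcal D_K(\chi)\ge2\pi\Lambda+O(R^{-1}),\qquad \Lambda:=\int_{\mathbb R}\theta_1\,dx-\int_{\mathbb R}|x|\,|\Theta-\chi|\,dx .
\]

\emph{The sign of $\Lambda$.} Use $t=\Theta$ as the variable, and write $r=r_{[0,1]}$. By the symmetry of $\mathcal L$, we have $\int\theta_1\,dx=\int_0^1p\,dt$. Multiplying $\mathcal Lp=1$ by $\Theta'$ and integrating from $\pm\infty$ gives $p'\Theta'-p\Theta''=\chi-\Theta$ on each half-line. The jump of this identity at $0$ shows that $p(0)=1/((1+\kappa)s_*)=\sqrt2$. The identity also says that $\frac d{dt}(p/r)=(\chi-t)/r^3$. Hence
\[
\int_0^1p\,dt=\frac{\sqrt2}{r(s_*)}\int_0^1r\,dt+\int_{s_*}^1\frac{1-t}{r^3}\Big(\int_t^1r\Big)dt+\int_0^{s_*}\frac t{r^3}\Big(\int_0^tr\Big)dt .
\]

Let $\lambda=1$ on the favorable side and $\lambda=1/\sqrt2$ on the hostile side, and put $v=r/(\lambda|\chi-t|)$. Then $|\chi-t|=\frac32\lambda^2|v^2-1|$ and $dt=3\lambda^2v\,dv$. The two sides correspond to $v_-<v<1$ and $1<v<v_+$, where
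\[
v_-=\frac{1+\sqrt2}3,\qquad v_+=\frac{1+2\sqrt2}3 .
\]
The inner integrals above equal $\frac3{10}\lambda^5(3v^5-5v^3+2)$. In particular $\int_0^1r\,dt=(4-\sqrt2)/12$, while $r(s_*)=(1+2\sqrt2)/9$. Therefore
\[
\int_0^1p\,dt=\frac{27-12\sqrt2}{14}+\frac25\int_{v_-}^{v_+}\Big(\frac2{v^2}+\frac3{v+1}+\frac1{(v+1)^2}\Big)dv .
\]
The integral of $|\Theta-\chi|$ over the tail beyond a point is $3\lambda|v-1|$, and $|dx|=2\,dv/(\lambda|v^2-1|)$. So $\int|x||\Theta-\chi|\,dx=\int_{v_-}^{v_+}6\,dv/(v+1)$. We conclude that
\[
\Lambda=\frac{75\sqrt2-27}{70}-\frac{24}5\log\frac{6+2\sqrt2}7 .
\]
The first term exceeds $1.129$. By the inequality $\log y\le(y-1)/\sqrt y$ for $y\ge1$, the subtracted term is less than $1.117$. Thus $\Lambda>0$, the deficit is negative for large $R$, and $\kappa_2>1/2$.
\end{proof}

\end{document}
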